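# A Sharp Hölder Threshold for Collective Predefined-time Stabilization of Stochastic Strict-feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic predefined-time stabilization bounds $\sup_{x_0}\mathbb E\,T(x_0)$, where $T$ is the settling time. We ask whether the supremum can be moved inside the expectation for the high-order strict-feedback systems of Zhang and Xu. In every dimension $n\ge3$ we construct systems in their class, with $1/2$-Hölder diffusion, for which no control that is bounded near the origin achieves this. For $N$ copies of a plant driven by one Wiener process, the bound on the mean settling time grows by a factor of at most $1+\ln N$. Our systems show that no factor $o(\ln N)$ is valid for the whole class. Conversely, suppose that the diffusion terms are locally Hölder of some order above $1/2$, with a scale-invariant bound at the origin. Then a continuous state feedback achieves the stronger property in every dimension, although the drift terms need only be continuous.

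## 1 Introduction

A deterministic system is stabilized in a predefined time $\alpha$ if all its trajectories are at the origin by time $\alpha$ [2]. For Itô systems the settling time is random, and Lyapunov criteria bound its mean [3,4]. Zhang and Xu [1] accordingly require
$$\sup_{x_0}\mathbb E\,T(x_0)\le\alpha .\tag{1}$$
They give a Lyapunov condition for (1). They also achieve (1) for every $\alpha>0$ in strict-feedback systems whose continuous nonlinearities obey growth bounds only. Prescribed-time mean-square designs [5] and risk-aware fixed-time designs [6] likewise treat one initial state at a time. The various convergence-time notions are surveyed in [7].

The deterministic property has a second stochastic counterpart,
$$\mathbb E\sup_{x_0}T(x_0)\le\alpha .\tag{2}$$
This is the one needed when many copies of a plant share a disturbance and a task ends only when the last copy has settled. We determine how far the results of [1] can be improved from (1) to (2). We know of no earlier treatment of this question.

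The closest work concerns stochastic flows. Li and Scheutzow [8], and Leimbach and Scheutzow [9], give equations for which each solution is global although exceptional initial states explode. Those equations are fixed, whereas an obstruction to (2) must survive every choice of control. In the other direction, Diehl, Friz and Gassiat [10] use rough paths to treat all controlled drifts at once, for diffusion coefficients with more than two derivatives.

We prove two main results.

1. For $n\ge3$ and any $\omega(N)\to\infty$ with $\omega(N)=o(\ln N)$, some system in the class of [1] with $1/2$-Hölder diffusion has the following property. Under any controls bounded near the origin, the last of $N$ suitably started copies settles after time $\omega(N)$, with probability tending to one (Theorem 3.1).

2. Under a scale-invariant Hölder condition of any order $\gamma>1/2$ on the diffusion, continuous feedback achieves (2) for every $\alpha$ (Theorem 3.2). This covers all locally Lipschitz diffusion terms in the class. The proof rests on a bound for Itô integrals that holds on one event for all drifts (Theorem 2.1).

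We borrow several ideas. Letting the initial state select one of many trials comes from [8]. That an anticipating choice of diffusion coefficient can overwhelm a system is noted in [10, Remark 11]. Lacunary series at a critical Hölder exponent go back to Young [13]. Theorem 2.1 combines union bounds over dyadic grids, as in Davie [11], with a sewing argument [12]. The feedback has the nested homogeneous form familiar from [14].

Section 2 contains the definitions and the uniform bound, and Section 3 the two main theorems. Examples and conclusions follow in Sections 4 and 5. Three auxiliary propositions are proved in the Appendix.

*Notation:* $|\cdot|$ is the maximum norm, $\bar x_i=(x_1,\dots,x_i)$, and $\lceil a\rfloor^b=\operatorname{sign}(a)|a|^b$. The $\gamma$-Hölder seminorm on $D$ is $[g]_{\gamma,D}$, and $\|g\|_{\gamma,D}=\max\{\sup_D|g|,[g]_{\gamma,D}\}$. We omit $D$ when it is the whole space. The increment of a process $X$ over an interval $I$ is $X[I]$. Filtrations satisfy the usual conditions.

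## 2 Collective predefined-time stabilization

Consider $dx=f(x,u)\,dt+g(x)\,dw$, where $w$ is a scalar Wiener process and $f,g$ are continuous and vanish at the origin. A *feedback* is a continuous function $u(x)$ with $u(0)=0$. A *solution* is a weak solution with a deterministic initial state, defined up to its explosion time. Its first hitting time of the origin is $T(x)\in[0,\infty]$.

A *family* is a set of solutions on one filtered space, driven by the same $w$. Finite families with prescribed initial states exist, by the weak existence theorem [16, Chapter IV] applied to the product system. For a given feedback, put
$$\Theta_N=\sup\ \mathbb E\max_{k\le N}T(x^k),\qquad \Theta_\infty=\sup_N\Theta_N,$$
where the first supremum runs over all families $x^1,\dots,x^N$.

**Definition 2.1.** A feedback is *stabilizing* if every solution is global and stays at the origin after reaching it, and the origin is stable in probability. The system is *predefined-time stabilizable* if, for each $\alpha>0$, some stabilizing feedback has $\Theta_1\le\alpha$. It is *collectively predefined-time stabilizable* if the same holds with $\Theta_\infty\le\alpha$.

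**Remark 2.1.** The first notion is that of [1], except that we consider all solutions instead of assuming uniqueness. Suppose that a stabilizing feedback makes the closed loop locally Lipschitz off the origin. The solutions then form a local flow on $\mathbb R^n\setminus\{0\}$ with lower semicontinuous lifetime $T(x_0)$ [15, Section 4.7], and $\Theta_\infty$ is the left side of (2).

The following bound is a standard argument from reliability theory [17].

**Lemma 2.1.** *Every stabilizing feedback satisfies $\Theta_N\le(1+\ln N)\Theta_1$.*

**Proof.** Let $\alpha=\Theta_1<\infty$. Conditionally on its past, a solution restarted at time $t$ has the law of a solution. So $m(t)=\mathbb E(T-t)^+$ satisfies $m(t)\le\alpha\mathbb P(T>t)=-\alpha\dot m(t)$ almost everywhere, and $m(t)\le\alpha e^{-t/\alpha}$. Hence $\Theta_N\le t+N\alpha e^{-t/\alpha}$. Take $t=\alpha\ln N$. ∎

Theorem 2.1 of [1] deduces (1) from $\mathcal LV\le-\beta(V)/\alpha$, where $\mathcal L$ is the generator, $\beta$ is nondecreasing and $\int_0^\infty ds/\beta(s)\le1$. This inequality does not bound $\Theta_\infty$, even when the noise is smooth.

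**Example 2.1.** In the plane with Euclidean norm $\|\cdot\|$, let $V=\|x\|^2$, $\beta(s)=8(s^{3/4}+s^{5/4})$ and
$$dx=b(x)\,dt+g(x)\,dw,\qquad b(x)=-\tfrac4\alpha\big(\|x\|^{-1/2}+\|x\|^{1/2}\big)x-2x .$$
Let $D$ be a small open disc centred at $p=(1,0)$. Take $g$ smooth, orthogonal to $x-p$ and supported in $\|x-p\|\le1/2$, with $\|g\|\le1$ everywhere and $\|g\|=1$ on $\partial D$. Then $\mathcal LV\le-\beta(V)/\alpha$. However,
$$d\|x-p\|^2=\big(2(x-p)\cdot b+\|g\|^2\big)\,dt ,$$
and the bracket is positive on $\partial D$ if $D$ is small enough. So no solution enters $D$ from outside.

Modify $b$ away from $\bar D$ to make it globally Lipschitz. The solutions then form a flow of homeomorphisms $\Phi_t$ [15, Section 4.5]. The nonempty open set $\Phi_t^{-1}(D)$ contains a rational point, and its solution stays in $D$ throughout $[0,t]$. Thus $\sup_{x_0\in D\cap\mathbb Q^2}T(x_0)=\infty$ almost surely.

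The next theorem will replace the generator inequality. Its event does not depend on the initial state or on the drift.

**Theorem 2.1.** *Let $\gamma\in(1/2,1]$, $\eta>0$, $p\ge2$, $\Lambda\ge1$ and $Q=[-\Lambda,\Lambda]^d$. Let $g:\mathbb R^d\to\mathbb R^d$ be continuous with $\|g\|_{\gamma,Q}\le\sigma$, and let $0<\tau\le H$. There is an event $A$, determined by these data and by $w|_{[0,H]}$, such that*
$$\mathbb P(A^c)\le C(d,\gamma,\eta,p,\Lambda)\,H\sigma^p\tau^{p/2-1}\tag{3}$$
*and the following holds. Let $x$ be any continuous adapted process with $dx=b\,dt+g(x)\,dw$ up to a stopping time $\zeta\le H$, where $b$ is bounded and progressively measurable. Then, almost surely on $A$,*
$$\Big|\int_s^tg(x)\,dw\Big|\le\eta\Big(1+\int_s^t|b|\Big)\tag{4}$$
*for all $[s,t]\subset[0,\zeta]$ of length at most $\tau$ on which $x$ stays in $Q$.*

**Proof.** Cover $[0,H]$ by at most $2H/\tau$ subintervals of length $\tau$, so that each $[s,t]$ lies in the union of two of them. Brownian scaling replaces $\sigma$ by $\sigma\sqrt\tau$ and preserves $\int|b|$. After halving $\eta$, we may therefore take $\tau=H=1$.

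Fix $\theta\in(1-\gamma,1/2)$ and put $\mu=\theta+\gamma-1\in(0,\theta]$. We may assume that $\sigma$ is small, since otherwise $A=\emptyset$ will do. We may thus also assume that $p(1/2-\theta)>2d+1$.

**Step 1: The event.** Let $\tilde g$ be $g$ composed with the coordinatewise projection onto $Q$. Let $g_m$ be a mollification of $\tilde g$ at scale $\tau_m=2^{-m}$. Then
$$|g_m(y)-G(z)|\le3\sigma(\tau_m+|y-z|)^\gamma\quad\text{for }G\in\{g_{m+1},\tilde g\}.\tag{5}$$
Put $\Gamma_m=Q\cap\tau_m\mathbb Z^d$, and let $\pi_m:Q\to\Gamma_m$ round towards zero. For a dyadic interval $I\subset[0,1]$ of length $\tau_m$ and $y\in\Gamma_m$, let $X^{I,y}$ solve $dX=g_m(X)\,dw$, starting from $y$ at the left end of $I$.

Fix $\lambda\in(0,1]$. Let $A$ be the event that
$$|X^{I,y}[I]|\le\lambda\tau_m^\theta,\qquad |X^{I,y}[J]-X^{J,z}[J]|\le\lambda\tau_m^\theta\big(\tau_m+|X^{I,y}(e)-z|\big)^\gamma\tag{6}$$
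for all $m\ge0$, all such $I$ and $y$, both halves $J=[e,e']$ of $I$, and all $z\in\Gamma_{m+1}$.

To estimate $\mathbb P(A^c)$, put $\delta=\tau_m+|X^{I,y}(e)-z|$. Let $\nu<\infty$ be the $L^p$ norm, conditional on $\mathcal F_e$, of $\sup_{t\in J}|(X^{I,y}-X^{J,z})[e,t]|$. By (5) and the Burkholder–Davis–Gundy (BDG) inequality,
$$\nu\le C\sigma\sqrt{\tau_m}\,(\delta+\nu)^\gamma .$$
Since $\sqrt{\tau_m}\le(\delta+\nu)^{1-\gamma}$ and $\sigma$ is small, this gives $\nu\le\delta$. Hence
$$\nu\le2C\sigma\sqrt{\tau_m}\,\delta^\gamma .\tag{7}$$
Also, $X^{I,y}[I]$ has $L^p$ norm at most $C\sigma\sqrt{\tau_m}$. Markov's inequality and a union bound give
$$\mathbb P(A^c)\le C\sum_m\tau_m^{-2d-1}\big(\sigma\tau_m^{1/2-\theta}/\lambda\big)^p\le C(\sigma/\lambda)^p .$$

**Step 2: Fine scales.** Let $\mathcal M=\int g(x)\,dw$ and $v(I)=\int_I|b|$. Call a dyadic interval $I=[a,a+\tau_m]$ *interior* if $I\subset[0,\zeta]$ and $x$ stays in $Q$ on $I$. In that case put
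$$r(I)=\big|\mathcal M[I]-X^{I,\pi_mx(a)}[I]\big|,$$
and put $r(I)=0$ otherwise.

Suppose $|b|\le B$. On $\{a\le\zeta,\ x(a)\in Q\}$, stop both processes at $\zeta$ or when $x$ first leaves $Q$ after time $a$, whichever is earlier. The argument for (7) applies with $\delta=(2+B)\tau_m$ and gives $\mathbb E\,r(I)\le C_B\tau_m^{1/2+\gamma}$. Since $\gamma>1/2$, the sum of $r(I)$ over all $I$ of length $\tau_m$ tends to zero almost surely. The bound $B$ is not used again.

**Step 3: From fine to coarse scales.** Work on $A$. Let $I=[a,a+\tau_m]$ be interior, with left half $I'$, right half $I''$ and midpoint $e$. Write $X=X^{I,\pi_mx(a)}$. By (6) on $I'$,
$$|X[I']-\mathcal M[I']|\le r(I')+3\lambda\tau_m^{\theta+\gamma}.$$
As $\theta+\gamma>1$, it follows that $|X(e)-\pi_{m+1}x(e)|\le5\tau_m+v(I)+r(I')$. Applying (6) on $I''$ now gives
$$r(I)\le r(I')+r(I'')+9\lambda\tau_m^\theta\big(\tau_m+v(I)+r(I')\big)^\gamma .$$

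Fix an interior interval $I_0$. Let $S_m$ be the sum of $r$ over its dyadic subintervals of length $\tau_m$, of which there are at most $1/\tau_m$. Summing and using Hölder's inequality,
$$1+v(I_0)+S_m\le(1+9\lambda\tau_m^\mu)\big(1+v(I_0)+S_{m+1}\big).$$
Since $S_m\to0$, iteration yields $r(I_0)\le C\lambda|I_0|^\mu(1+v(I_0))$, where $C$ depends only on $\mu$. By the first inequality in (6), $|\mathcal M[I_0]|$ obeys a bound of the same form.

Finally, decompose $[s,t]$ into its maximal dyadic subintervals, at most two of each length. Summing and choosing $\lambda$ small proves (4). ∎

## 3 Lower bound and controller design in strict-feedback form

Consider
$$dx_i=\big(h_i\lceil x_{i+1}\rfloor^{q_i}+f_i(\bar x_i)\big)dt+g_i(\bar x_i)\,dw,\qquad i=1,\dots,n,\tag{8}$$
where $x_{n+1}=u$ and $q_i\ge1$. Given $\rho_{n+1}>0$, define weights $\rho_i=1+q_i\rho_{i+1}$ and dilations $(\Delta_Rx)_i=R^{\rho_i}x_i$.

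**Assumption 3.1.** The constants $h_i$ lie in a known interval $[\underline h,\overline h]\subset(0,\infty)$, and $f_i,g_i$ are continuous. For some $\rho_{n+1}>0$ and $L>0$,
$$|f_i(\Delta_Ry)|\le LR^{\rho_i-1},\qquad|g_i(\Delta_Ry)|\le LR^{\rho_i-1/2}\qquad(|y|\le1,\ 0<R\le1).$$

**Assumption 3.2 (of order $\gamma\le1$).** Each $g_i$ is locally $\gamma$-Hölder, and $[g_i\circ\Delta_R]_{\gamma,[-1,1]^i}\le LR^{\rho_i-1/2}$ for $0<R\le1$.

**Remark 3.1.** In [1] it is assumed that
$$|f_i|\le\phi_i\sum_{j\le i}|x_j|^{(r_i+\kappa)/r_j},\qquad|g_i|\le\varphi_i\sum_{j\le i}|x_j|^{(2r_i+\kappa)/(2r_j)},$$
or that the same bounds hold with larger exponents. Here $\phi_i,\varphi_i$ are smooth and vanish at zero, $\kappa<0$, $r_1=1$ and $r_{i+1}=(r_i+\kappa)/q_i>0$. These bounds imply those of Assumption 3.1 with $\rho_i=r_i/|\kappa|$. Assumption 3.2 holds with $\gamma=1$ whenever the $g_i$ are locally Lipschitz, because $\rho_j\ge\rho_i$ for $j\le i$.

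Our first main result is the lower bound. It allows each copy its own input, which may depend on the past of all copies and of the noise.

**Theorem 3.1.** *Let $n\ge3$ and $q_1,\dots,q_n\ge1$. Let $\omega(N)\to\infty$ with $\omega(N)=o(\ln N)$. There are a system (8) with $h_i=1$, and sets $Z_N$ of at most $N$ initial states shrinking to the origin, with the following properties.*

*(i) The system satisfies the growth bounds of [1], Assumption 3.1, and Assumption 3.2 of order $1/2$.*

*(ii) For any $U,\varrho,\delta>0$ there is $N_0$ such that the following holds for $N\ge N_0$. For $z\in Z_N$, let $x^z$ start from $z$, driven by a common $w$ and by a progressively measurable input $u^z$ with $|u^z|\le U$ whenever $|x^z|\le\varrho$. Then*
$$\mathbb P\Big(\max_{z\in Z_N}T(x^z)>\omega(N)\Big)\ge1-\delta .$$

*In particular, every feedback has $\Theta_N\ge\omega(N)/2$ for all large $N$, and $\Theta_\infty=\infty$.*

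The drift will store a finite list of paths. The state $x_1$ acts as a slow clock, its initial value selects a path, and $x_{n-1}$ follows that path. For most noise realizations, one path in the list makes the noise hold $x_n$ near zero. The input of that copy then cannot move the rest of the chain.

**Proof. Step 1: Parameters.** For $j\ge3$ put $c_j=2^{-j}$ and $\epsilon_j=c_j^{\,j}$. Apply Proposition 6.2 with $\epsilon=\epsilon_j$, $K=8j/\epsilon_j$ and failure probability $1/j$. Call the resulting constant $C_j\ge1$.

Choose $N_3<N_4<\cdots$ so that, for $N\ge N_j$, the integer part of $(\ln N)/C_j$ is at least $\max\{1,\omega(N)\}$. Take an integer $M_*\ge\ln N_{j+1}$. Let $G$ and $\mathcal Y_1,\dots,\mathcal Y_{M_*}$ be the function and the sets of paths given by the proposition. We drop the index $j$ where possible.

Concatenate all these paths into one function $Y\in C_c^\infty(0,H_0)$, where $H_0\ge1$. Thus each $y\in\mathcal Y_M$ has a position $t_y$ with $Y(t_y+t)=y(t)$ on $[0,M]$. Let $\beta_0\le1$ be given by Proposition 6.1 for $G$, horizon $M_*$, tolerance $1$ and failure probability $1/j$. Put
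$$\nu=\frac{\epsilon}{2H_0},\qquad\eta=\frac{\beta_0\nu}{2q_1M_*},\qquad S_{n-1}(x_1)=Y\Big(\frac{x_1-c}{\nu}\Big),$$
and put $S_i=0$ for $2\le i\le n-2$.

**Step 2: The system.** Fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let
$$\Pi_i(\bar x_i)=\chi\Big(\frac{x_1-c}\epsilon\Big)\prod_{l=2}^i\chi\Big(\frac{x_l}\epsilon\Big).$$
Define
$$\begin{aligned}
f_1^{(j)}&=\Pi_1\cdot\big(\nu-\lceil S_2(x_1)\rfloor^{q_1}\big),\\
f_i^{(j)}&=-4\epsilon\,\Pi_i\tanh\frac{x_i-S_i(x_1)}\eta\qquad(2\le i\le n-1),\\
g_n^{(j)}&=-\Pi_n\,x_n\,G(x_{n-1}).
\end{aligned}$$
Let $f_1,\dots,f_{n-1},g_n$ be the sums over $j$, and let $f_n=g_1=\dots=g_{n-1}=0$.

The $j$th terms are bounded by $4\epsilon_j$ and supported in the disjoint slabs $|x_1-c_j|\le2\epsilon_j$. So the sums are continuous, smooth where $x_1\ne0$, and bounded by $C_p|x_1|^p$ for every $p>0$. This gives the bounds of [1] with $\phi_i=\varphi_i=Cx_1^2$, and hence Assumption 3.1.

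The functions $x_n\Pi_n$ are bounded and Lipschitz uniformly in $j$, so $\|g_n^{(j)}\|_{1/2}\le C\epsilon_j$. Only terms with $c_j\le2R$ contribute on $\Delta_R[-1,1]^n$, and $\sum_{c_j\le2R}\epsilon_j=O(R^p)$ for every $p$. This proves (i).

For $N_j\le N<N_{j+1}$, let $M$ be the integer part of $(\ln N)/C_j$ and set
$$Z_N=\{(c+\nu t_y,0,\dots,0):y\in\mathcal Y_M\}.$$
This set has at most $e^{C_jM}\le N$ elements, and $\omega(N)\le M\le M_*$. For $N<N_3$ take any single point.

**Step 3: Each copy follows its path.** Take $j$ so large that $j\ge U^{q_n}$, $2c_j\le\varrho$ and $2/j\le\delta$. Let $\mathcal C$ be the cube $|x-(c,0,\dots,0)|\le\epsilon$. It does not contain the origin, and all $\Pi_i$ equal one on it.

Consider the copy corresponding to $y\in\mathcal Y_M$. Let $\zeta$ be the minimum of $M$ and its hitting time of $\partial\mathcal C$. For $2\le i\le n-1$ put $e_i=x_i-S_i(x_1)$, so that $e_i(0)=0$. While $t\le\zeta$ and all $|e_i|\le\eta$, we have
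$$|\dot x_1-\nu|=\big|\lceil x_2\rfloor^{q_1}-\lceil S_2(x_1)\rfloor^{q_1}\big|\le q_1\eta\le\nu .$$
Since $|\dot Y|\le\epsilon/2$, this gives $|\frac d{dt}S_i(x_1)|\le\epsilon$, and therefore
$$|\dot e_i+4\epsilon\tanh(e_i/\eta)|\le2\epsilon .$$
As $4\tanh1>2$, no $|e_i|$ can reach $\eta$. Consequently, on $[0,\zeta]$,
$$|x_1(t)-c-\nu(t_y+t)|\le\beta_0\nu/2,\qquad|x_{n-1}(t)-y(t)|\le\beta_0,\qquad|\dot x_{n-1}|\le5\epsilon\le1 .\tag{9}$$
Also $|x_1-c|,|x_2|,\dots,|x_{n-1}|\le3\epsilon/4$. Thus only $x_n$ can bring the state to $\partial\mathcal C$.

**Step 4: One copy is trapped.** The events of Propositions 6.1 and 6.2 both occur with probability at least $1-2/j$. On their intersection, (9) shows that some copy satisfies
$$\int_s^tG(x_{n-1})\,dw\ge K(t-s)-2\qquad(0\le s\le t\le\zeta).$$
Each of the finitely many copies obeys $dx_n=\lceil u\rfloor^{q_n}dt-x_nG(x_{n-1})\,dw$ up to its time $\zeta$. Hence, almost surely, all of them satisfy
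$$x_n(t)=\int_0^t\exp\Big(-\int_s^tG(x_{n-1})\,dw-\frac12\int_s^tG(x_{n-1})^2\Big)\lceil u(s)\rfloor^{q_n}\,ds\qquad(t\le\zeta).$$
For the selected copy this gives $|x_n|\le je^2/K<\epsilon$ on $[0,\zeta]$. That copy stays in $\mathcal C$ throughout $[0,M]$, so its settling time exceeds $\omega(N)$. ∎

The second main result shows that the exponent $1/2$ in Theorem 3.1 cannot be increased.

**Theorem 3.2.** *Let $n\ge1$. If (8) satisfies Assumption 3.1, and Assumption 3.2 of some order $\gamma>1/2$, then it is collectively predefined-time stabilizable. The feedback can be chosen smooth off the origin.*

**Proof.** Fix $\alpha>0$ and put $H=\alpha/2$.

**Step 1: Weights and form of the feedback.** Let $\rho_i'$ be the weights generated by $\rho'_{n+1}=\rho_{n+1}/2$, and put $\lambda_i=\rho_i'/\rho_i$. Each $\lambda_i$ is a proper convex combination of $1$ and $\lambda_{i+1}$, so $1>\lambda_1>\dots>\lambda_n$. For $R\le1$, the new dilation on the first $i$ coordinates is therefore a diagonal contraction followed by the old $\Delta_{R^{\lambda_i}}$.

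We adopt the new weights and drop the primes. With $\varepsilon=(1-\lambda_1)/2$, the assumptions give
$$\sup_{[-\Lambda,\Lambda]^i}|f_i\circ\Delta_R|\le L_\Lambda R^{\rho_i-1},\qquad\|g_i\circ\Delta_R\|_{\gamma,[-\Lambda,\Lambda]^i}\le L_\Lambda R^{\rho_i-1/2+\varepsilon}\qquad(R\le1)\tag{10}$$
for $\Lambda=1$. These bounds extend to every $\Lambda\ge1$. For $R\le1/\Lambda$ write $\Delta_R=\Delta_{R\Lambda}\Delta_{1/\Lambda}$, and for larger $R$ use the local bounds on $f_i$ and $g_i$.

Put $a_1=0$ and
$$\xi_i=x_i-a_i(\bar x_{i-1}),\qquad a_{i+1}=-k_i\big(|\xi_i|^{1/\rho_i}\big)\lceil\xi_i\rfloor^{\rho_{i+1}/\rho_i},\qquad V=\max_{i\le n}|\xi_i|^{1/\rho_i}.$$
The gains $k_i$ will be positive, continuous, nondecreasing, and constant on $[0,2]$. The map $x\mapsto\xi$ is a homeomorphism fixing the origin, so $V$ is positive definite and proper. Let $u$ be any continuous function with $|u-a_{n+1}|\le V^{\rho_{n+1}}$. A partition of unity provides one that is smooth off the origin.

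From now on $R$ ranges over $\{2^k:k\in\mathbb Z\}$, and $b_i$ denotes the drift of $x_i$. The compact sets
$$D_{i,R}=\{\bar x_i:|\xi_l|\le(2R)^{\rho_l}\text{ for all }l\le i\}$$
depend only on $k_1,\dots,k_{i-1}$. For $R\le1$ we have $D_{i,R}=\Delta_RD_{i,1}$, and $\xi_i\circ\Delta_R=R^{\rho_i}\xi_i$ on $D_{i,1}$.

**Step 2: Inductive choice of the gains.** Suppose that $k_1,\dots,k_{i-1}$ are fixed. We claim that there are times $\tau_{i,R}$ and events $A_{i,R}$, the latter determined by $w|_{[0,H]}$, such that
$$0<\tau_{i,R}\le\tfrac H3\min\{R,1/R\},\qquad\tau_{i,R}=R\tau_{i,1}\ \ (R\le1),\qquad\sum_R\mathbb P(A_{i,R}^c)\le\frac1{2n},$$
and such that any solution under any feedback satisfies, almost surely on $A_{i,R}$,
$$\Big|\xi_i(t)-\xi_i(s)-\int_s^tb_i\Big|\le(R/4)^{\rho_i}+\frac12\int_s^t|b_i|.\tag{11}$$
Here $[s,t]\subset[0,H]$ is any interval before explosion, of length at most $\tau_{i,R}$, on which $\bar x_i\in D_{i,R}$.

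First fix $R$. On $D_{i,R}$ the drifts $b_1,\dots,b_{i-1}$ are bounded by some $B$, and $a_i$ is uniformly continuous. Apply Theorem 2.1 to $\bar x_i$, and to $\bar x_{i-1}$ if $i>1$. Use cubes containing $D_{i,R}$ and its projection, and stop at the exit times of $x$ from large balls. If $B\tau\le\eta\le1$, we obtain
$$|\bar x_{i-1}(t)-\bar x_{i-1}(s)|\le3\eta,\qquad\Big|\int_s^tg_i\,dw\Big|\le2\eta+\eta\int_s^t|b_i| .$$
For small $\eta$ these imply (11). By (3) with $p>2$, the failure probability tends to zero with $\tau$. For each $R\ge2$, make it at most $1/(4nR)$.

For $R\le1$, use the process $\Delta_R^{-1}x(Rt)$. It solves a system (8) with the same $h_l$ and with nonlinearities $R^{1-\rho_l}f_l\circ\Delta_R$ and $R^{1/2-\rho_l}g_l\circ\Delta_R$. Inequality (11) becomes the same inequality at level $1$ on the horizon $H/R$. By (10), $B$ and $\eta$ can be chosen independently of $R$, while $\sigma\le CR^\varepsilon$. The failure probability is at most
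$$CR^{\varepsilon p-1}\tau_{i,1}^{p/2-1}.$$
For $p>\max\{2,1/\varepsilon\}$ and small $\tau_{i,1}$, these numbers sum to at most $1/(4n)$. This proves the claim.

Now choose $k_i$ so that, for every $R$,
$$k_i(R/4)\,(R/4)^{\rho_{i+1}}\ge(2R)^{\rho_{i+1}}+\Big[\frac1{\underline h}\Big(\sup_{D_{i,R}}|f_i|+\frac{4(2R)^{\rho_i}}{\tau_{i,R}}\Big)\Big]^{1/q_i}.$$
The right side is $O(R^{\rho_{i+1}})$ as $R\to0$, so $k_i$ can indeed be constant on $[0,2]$. Since $|x_{i+1}-a_{i+1}|\le V^{\rho_{i+1}}$, this choice ensures that
$$\operatorname{sign}(\xi_i)\,b_i\le-\frac{4(2R)^{\rho_i}}{\tau_{i,R}}\quad\text{whenever }V\le2R\text{ and }|\xi_i|\ge(R/4)^{\rho_i}.\tag{12}$$

**Step 3: Descent through one level.** Let $A_R=\bigcap_iA_{i,R}$. We show that, on $A_R$, the inequality $V(x(t_0))\le R$ at any time $t_0\le H$ implies
$$V<2R\ \text{ on }[t_0,H],\qquad V\le R/2\ \text{ on }\big[t_0+\tfrac H3\min\{R,1/R\},\,H\big].\tag{13}$$

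Let $t_1$ be the first time in $[t_0,H]$ at which $V=2R$, or $H$ if there is none. Suppose that $\xi_i(t)>(R/4)^{\rho_i}$ for some $t\in[t_0,t_1]$; the negative case is symmetric. Let $s\ge\max\{t_0,t-\tau_{i,R}\}$ be minimal such that $\xi_i\ge(R/4)^{\rho_i}$ on $[s,t]$. By (11) and (12),
$$\xi_i(t)\le\xi_i(s)+(R/4)^{\rho_i}-2(2R)^{\rho_i}\,\frac{t-s}{\tau_{i,R}} .$$
If $t-s=\tau_{i,R}$, the right side is negative, which is impossible. Two cases remain:

- If $\xi_i(s)=(R/4)^{\rho_i}$, then $\xi_i(t)\le2(R/4)^{\rho_i}\le(R/2)^{\rho_i}$.
- If $s=t_0>t-\tau_{i,R}$, then $\xi_i(t)\le R^{\rho_i}+(R/4)^{\rho_i}<(2R)^{\rho_i}$.

Hence $t_1=H$, and (13) follows.

**Step 4: Conclusion.** By the Borel–Cantelli lemma, almost surely all but finitely many $A_R$ occur. The same is true of their time shifts to each block $[mH,(m+1)H]$. Applying (13) with large $R$ excludes explosion. Applying it with small $R$ shows that the origin is absorbing.

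We have $\sum_R\frac H3\min\{R,1/R\}=H$. So, on $\bigcap_{R'\le R}A_{R'}$, a solution with $V(x(0))\le R$ stays in $\{V<2R\}$ and is at the origin at time $H$. The probability of this event tends to one as $R\to0$, which proves stability in probability.

Finally, $\bigcap_RA_R$ has probability at least $1/2$, and on it every member of a finite family is at the origin at time $H$. The shifts of this event to successive blocks are independent. Therefore $\mathbb P(\max_kT(x^k)>mH)\le2^{-m}$, and $\Theta_\infty\le2H=\alpha$. ∎

**Remark 3.2.** The gains and events depend on $f_i$ and $h_i$ only through their bounds. The copies in Theorem 3.2 may therefore have different drift terms and control coefficients, provided that they share these bounds and the functions $g_i$.

The obstruction in Theorem 3.1 does not come from nonuniqueness, as the next result shows.

**Corollary 3.1.** *For the system of Theorem 3.1 and each $\alpha>0$, there is a stabilizing feedback with pathwise unique solutions such that $\Theta_1\le\alpha$ and, for all large $N$,*
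$$\omega(N)/2\le\Theta_N\le\alpha(1+\ln N).$$

**Proof.** For a single solution, apply the BDG inequality to $\int1_Q(x)g(x)\,dw$. This gives (3) and (4) from $\sup_Q|g|\le\sigma$ alone. The event now depends on the solution, but the probability bound holds conditionally on the past at the start of each block. The proof of Theorem 3.2 then gives $\Theta_1\le\alpha$ without Assumption 3.2. This recovers [1, Theorem 3.1] with a feedback that is smooth off the origin. Now use Proposition 6.3, Theorem 3.1 and Lemma 2.1. ∎

## 4 Examples

**Example 4.1.** The first simulated plant of [1] is $dx=(x^{5/3}+u)\,dt+x^2dw$. It satisfies both assumptions with $(\rho_1,\rho_2)=(2,1)$ and $\gamma=1$. Hence it is collectively predefined-time stabilizable.

**Example 4.2.** Consider
$$\begin{aligned}dx_1&=\big(h_1\lceil x_2\rfloor^{5/3}-\lceil x_1\rfloor^{3/4}\big)dt+|x_1|\sin x_1\,dw,\\ dx_2&=h_2\lceil u\rfloor^{4/3}dt+x_1W(x_2)\,dw .\end{aligned}$$
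For $W=0$ this is the second simulated plant of [1]. If $\|W\|_\gamma<\infty$ for some $\gamma>1/2$, Theorem 3.2 applies with weights $(4,9/5,3/5)$. This includes the nowhere differentiable function $W(s)=\sum_{k\ge0}2^{-3k/5}\cos(2^ks)$.

## 5 Conclusion

The guarantee of [1] for strict-feedback systems extends to arbitrarily many copies under a common noise when the diffusion satisfies Assumption 3.2 with $\gamma>1/2$. At $\gamma=1/2$ it fails in every dimension $n\ge3$, and the logarithmic loss in the number of copies cannot be reduced in order over the class.

The system in the lower bound depends on the chosen rate $\omega$. We have not determined the critical exponent for $n\le2$, and we have not optimized the gains.

## 6 Appendix

Integrals of Lipschitz functions against $w$ are understood pathwise, in the Riemann–Stieltjes sense. For adapted integrands they agree with the Itô integral.

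**Proposition 6.1.** *Let $G$ be Lipschitz, and fix a horizon $M$, a tolerance $a>0$ and a failure probability $\delta>0$. There are $\beta_0>0$ and an event of probability at least $1-\delta$ on which*
$$\Big|\int_s^t(G(z)-G(y))\,dw\Big|\le a$$
*for all $[s,t]\subset[0,M]$ and all $1$-Lipschitz $y,z$ on $[s,t]$ with $|y-z|\le\beta_0$.*

**Proposition 6.2.** *For $K\ge1$ and $\epsilon,\delta\in(0,1)$ there is $C_*\ge1$ with the following property. For every integer $M_*\ge1$ there are $G\in C_c^\infty(\mathbb R)$ with $\|G\|_{1/2}\le\epsilon$ and sets $\mathcal Y_M\subset C_c^\infty(0,M)$, $M=1,\dots,M_*$, such that for each $M$:*

*(i) $\mathcal Y_M$ has at most $e^{C_*M}$ elements, and each satisfies $|y|,|\dot y|\le\epsilon/2$;*

*(ii) with probability at least $1-\delta$, some $y\in\mathcal Y_M$ satisfies*
$$\int_s^tG(y)\,dw\ge K(t-s)-1\qquad(0\le s\le t\le M).$$

**Proposition 6.3.** *For the system of Theorem 3.1 and any feedback that is locally Lipschitz off the origin, pathwise uniqueness holds up to the first hitting time of the origin.*

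**Proof of Proposition 6.1.** Let $L$ be the Lipschitz constant of $G$, and let $\tilde w$ be smooth. Integration by parts bounds the integral by
$$L\beta_0\operatorname{Var}_{[0,M]}\tilde w+2L(\beta_0+M)\sup_{[0,M]}|w-\tilde w| .$$
So its supremum over $s,t,y,z$ tends to zero with $\beta_0$ for every continuous $w$, and hence in probability. ∎

**Proof of Proposition 6.2.**

**Step 1: Many scales give a large gain.** Fix an integer $J\ge1$. For $j=0,\dots,J$ we construct
$$G_j(y)=\sum_{i=1}^j\sqrt{\ell_i}\,\sin(y/\ell_i),\qquad\ell_1\le\tfrac14,\quad\ell_{i+1}\le\ell_i/4,$$
and finite sets $\mathcal B_j\subset C_c^\infty(0,1)$ of functions with $|\dot y|\le j/J$. With probability at least $1-j/(2J)$, some $y\in\mathcal B_j$ will satisfy
$$\int_s^tG_j(y)\,dw\ge\frac{j\,(t-s)}{13\sqrt J}-\frac jJ\qquad(0\le s\le t\le1).\tag{14}$$
Start with $G_0=0$ and $\mathcal B_0=\{0\}$.

Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, $|\dot\psi|\le5$ and $\psi=1$ on $[1/4,3/4]$. For the inductive step, let $1/\tau$ be a large integer and put $\ell=\ell_{j+1}=\tau/(25J)$. Let $\mathcal B_{j+1}$ consist of the functions
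$$y(t)+\ell\sum_{0\le k<1/\tau}\vartheta_k\,\psi(t/\tau-k),\qquad y\in\mathcal B_j,\quad\vartheta_k\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.$$
The added term has slope at most $1/J$.

For fixed $y\in\mathcal B_j$, consider the centred Gaussian variables
$$Z_k(\vartheta)=\sqrt\ell\int_{k\tau}^{(k+1)\tau}\sin\big(y(t)/\ell+\vartheta\psi(t/\tau-k)\big)\,dw .$$
On the middle half of the interval, $\psi=1$. So the variances of $Z_k(0)-Z_k(\pi)$ and $Z_k(\pi/2)-Z_k(3\pi/2)$ sum to at least $2\ell\tau$. Since $\mathbb E\max\{Z,Z'\}=\frac12\mathbb E|Z-Z'|$ for centred variables,
$$\mathbb E\max_\vartheta Z_k(\vartheta)\ge\sqrt{\frac{\ell\tau}{2\pi}}\ge\frac\tau{13\sqrt J}.$$

These maxima are independent, and their variances sum to at most $4\ell$. By Kolmogorov's inequality, their centred partial sums tend uniformly to zero in probability as $\tau\to0$. The integrals over parts of a single interval also tend uniformly to zero, because their maximum modulus has fourth moment at most $C\ell^2\tau$. Let $\hat y\in\mathcal B_{j+1}$ use the maximizing $\vartheta_k$. Then
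$$\sqrt\ell\int_s^t\sin(\hat y/\ell)\,dw\ge\frac{t-s}{13\sqrt J}-o(1),$$
where $o(1)\to0$ in probability, uniformly in $s,t$. Proposition 6.1 gives $\int_s^t(G_j(\hat y)-G_j(y))\,dw=o(1)$ in the same sense. As $\mathcal B_j$ is finite, a small $\tau$ gives (14) for $j+1$.

The Hölder norm does not grow with $J$. Indeed, $|G_J|\le1$ and
$$|G_J(y)-G_J(z)|\le\sum_i\min\{2\sqrt{\ell_i},\,|y-z|/\sqrt{\ell_i}\}\le6|y-z|^{1/2}.$$
All paths in $\mathcal B_J$ take values in $[-1/2,1/2]$, so we may multiply $G_J$ by a fixed cutoff.

Thus, for every $K_0\ge3$, a large $J$ provides $F\in C_c^\infty(-1,1)$ and a finite set $\mathcal B\subset C_c^\infty(0,1)$ of $1$-Lipschitz paths containing zero. Here $F(0)=0$ and $\|F\|_{1/2}\le C_0$, an absolute constant. With probability at least $1/2$, some $y\in\mathcal B$ satisfies
$$\int_s^tF(y)\,dw\ge K_0(t-s)-1\qquad(0\le s\le t\le1).\tag{15}$$

**Step 2: Reducing the failure probability.** Let $\lambda_m=4^{-m}$. For an integer $m_1\ge2$ to be chosen, put
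$$G(y)=\sum_{m=2}^{m_1}\sqrt{\lambda_m}\,F(y/\lambda_m-3).$$
The terms have disjoint supports, so $\|G\|_{1/2}\le2C_0$.

Fix $m$, write $\lambda=\lambda_m$, and divide $[0,1]$ into slots of length $\lambda$. A *path of order $m$* is defined as follows.

- During the first four slots it rises from $0$ to $3\lambda$, and during the last four it returns to $0$. Both ramps are fixed, smooth, monotone, $1$-Lipschitz and constant near their ends.
- On each remaining slot $[k\lambda,(k+1)\lambda]$ it equals $3\lambda+\lambda y_k(t/\lambda-k)$ for some $y_k\in\mathcal B$.

There are at most $|\mathcal B|^{4^m}$ such paths.

Call a middle slot *good* if some choice of $y_k$ gives $\int_s^tG(y)\,dw\ge K_0(t-s)-\lambda$ on all its subintervals. By (15) and scaling, the slots are good independently, each with probability at least $1/2$. Use such a choice on each good slot. On the other middle slots use $y_k=0$, which makes the integrand vanish.

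Let $S$ be the largest modulus of a centred partial sum of the indicators of good slots. Let $W$ be the largest modulus of the integral over a subinterval of a ramp. An interval $[s,t]\subset[0,1]$ contains at least $(t-s)/\lambda-10$ whole middle slots. Hence
$$\int_s^tG(y)\,dw\ge\frac{K_0-1}2(t-s)-\big[K_0\lambda(5+2S)+2W\big].$$
Doob's inequality gives $\mathbb ES^4\le C\lambda^{-2}$. It also gives $\mathbb EW^2\le C\lambda^2$, since $|G|\le C_0\sqrt\lambda$ on $[0,3\lambda]$. Say that order $m$ *succeeds* if the bracket is at most $1$. It fails with probability at most $C_116^{-m}$, where $C_1$ depends only on $K_0$.

**Step 3: Long horizons.** Choose $m_1$ with $M_*C_116^{-m_1}\le\delta/2$. On each interval $[k-1,k]$, $1\le k\le M$, let $m(k)$ be the least order that succeeds, or $m_1$ if none does. Then
$$\mathbb E\,4^{m(k)}\le16+\sum_{m\ge2}4^{m+1}C_116^{-m}=:C_2,$$
and $C_2$ does not depend on $M_*$.

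Let $\mathcal Y_M$ consist of all concatenations of $M$ paths whose orders satisfy $\sum_k4^{m(k)}\le B:=2C_2M/\delta$. A sequence of orders is determined by the set of partial sums of $4^{m(k)}$, so there are at most $2^B$ sequences. Thus
$$|\mathcal Y_M|\le(2|\mathcal B|)^B=e^{C_*M},$$
with $C_*$ independent of $M_*$.

By Markov's inequality and the choice of $m_1$, with probability at least $1-\delta$ every unit interval has a successful order and the resulting concatenation lies in $\mathcal Y_M$. Since $[s,t]$ overlaps at most $t-s+2$ unit intervals, this path satisfies
$$\int_s^tG(y)\,dw\ge\frac{K_0-3}2(t-s)-2\qquad(0\le s\le t\le M).$$

Finally, replace each $y$ by $\epsilon y/2$ and $G$ by $aG(2\,\cdot/\epsilon)$. Here $a\in(0,1/2]$ is chosen, in terms of $\epsilon$ and $C_0$ only, to make the Hölder norm at most $\epsilon$. Taking $K_0=3+2K/a$ completes the proof. ∎

**Proof of Proposition 6.3.** The closed loop is locally Lipschitz where $x_1\ne0$. So two solutions can separate only at a point $x^0\ne0$ with $x_1^0=0$. We argue pathwise from that time, which we call $0$. Write $O(t^\infty)$ for a quantity that is $O(t^p)$ for every $p$.

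Let $k\ge2$ be the first index with $x_k^0\ne0$. Since $x_1=O(t)$, all $f_i$ are $O(t^\infty)$ along both solutions. Integrating equations $k-1,\dots,1$ gives $x_i\sim d_it^{p_i}$, where $p_k=0$, $p_i=1+q_ip_{i+1}$, and the constants $d_i\ne0$ are determined by $x^0$. Hence $|x_2|>|x_1|$ for small $t>0$. In that region $f_2,\dots,f_{n-1}$ and $g_n$ vanish. Both solutions therefore solve an ordinary differential equation in which $f_1$ is the only remaining perturbation.

If $n\ge4$, then $S_2=0$ and $f_1$ is Lipschitz, because $\nu\le\epsilon$ for every $j$. So the solutions agree.

If $n=3$, use the strictly increasing quantity $\xi=|x_1|$ as the independent variable:
$$\frac{d(x_2,x_3)}{d\xi}=\frac{\big(\lceil x_3\rfloor^{q_2},\ \lceil u(x)\rfloor^{q_3}\big)}{\big|\lceil x_2\rfloor^{q_1}+f_1(x_1)\big|}.$$
Between the two solutions, the right side has Lipschitz constant $O(|x_2|^{-q_1-1})=O(1/\xi)$ in $(x_2,x_3)$. Their distance $D(\xi)$ thus satisfies
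$$D(\xi)\le D(\xi_0)(\xi/\xi_0)^C\qquad(0<\xi_0<\xi).$$
Gronwall's inequality in $t$, with $f_1$ treated as a forcing term, shows that the solutions differ by $O(t^\infty)$. Since $|\dot x_1|$ is comparable to a power of $t$, also $D(\xi_0)=O(\xi_0^\infty)$. Letting $\xi_0\to0$ gives $D=0$. Then $dt/d\xi$ is also the same for both solutions, so they agree. ∎
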